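\documentclass{article}
\usepackage{fullpage}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\proj}{\mathsf{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\mse}{\mathsf{mse}}
\DeclareMathOperator{\score}{\mathsf{sc}}
\DeclareMathOperator{\diag}{diag}

\title{Fundamental limits for rank-one matrix estimation\\ when the blocks are held at different sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

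\begin{abstract}
The blocks of a heterogeneous data matrix often belong to different parties. We determine how well a rank-one signal can be estimated in the groupwise spiked model of Behne and Reeves when the observations are divided among a fixed number of sites. The sites have unlimited computing power and may interact over any number of rounds, but they cannot afford to exchange their data. For bounded priors, every division of the blocks, and almost every level of side information, we prove an exact formula for the optimal mean-squared error. The formula is the same for every communication budget between $\omega(N)$ and $o(N^2)$ bits. It is given by the least point of the replica potential that no single site can improve upon.

With one site, this is the Bayes-optimal error. As the sites become small, it tends to the error of approximate message passing. In general it is neither. For example, two sites can recover a signal that is out of reach both for each site alone and for message passing on their pooled data.
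\end{abstract}

\section{Introduction}

Data are often heterogeneous because they come from several sources. \citet{BR} found the exact asymptotic minimum mean-squared error (MMSE) for a rank-one matrix whose blocks are observed at different noise levels. Their formula describes a statistician who has every block in one place. This paper determines how much of that accuracy survives when each source keeps its own blocks and only summaries are exchanged.

\paragraph{Distributed groupwise model}
There are $K$ unknown vectors $x_k\in\R^{n_k}$, with $n_k$ proportional to a scale parameter $N$, and there are $L$ sites. Site $p$ observes
\begin{align}\label{eq:model}
Y^p_{k\ell}=\sqrt{\frac{\lambda^p_{k\ell}}{N}}\,x_kx_\ell^\top+W^p_{k\ell},\qquad k,\ell=1,\dots,K,
\end{align}
where all noise entries are independent standard Gaussians and the nonnegative matrices $\Lambda_p=(\lambda^p_{k\ell})$ are known. Pooling the data gives the model of \citet{BR} with $\Lambda=\sum_p\Lambda_p$. If each block belongs to one site, then the $\Lambda_p$ have disjoint supports. Groups can be subdivided, so blocks may also be cut into rectangles.

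The sites communicate by writing bits on a public board. Pooling would take about $N^2$ bits. We find the optimal error for all budgets of smaller order than $N^2$ and larger order than $N$.

\subsection{Applications}

\paragraph{PCA across laboratories}
In heteroskedastic principal component analysis (PCA), batches of samples share a factor and differ in quality. If each batch stays with the laboratory that collected it, then each site holds one off-diagonal block. For bounded factors, our formula gives the cost of not pooling the batches and says when this cost is zero.

\paragraph{Networks and covariates with different owners}
In covariate assisted clustering, one party may hold the pairwise similarities and another the covariates. Each holds a constant fraction of the information and can search exhaustively over its own part. The formula accounts exactly for this local power.

\paragraph{Computational-to-statistical gaps}
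The MMSE is described by the global maximizer of a potential function, and approximate message passing (AMP) by its least stationary point. \citet{BR} leave the study of the gap between them to future work. We show that the same potential gives an unconditional limit for every division of the data. These limits run from one of the two points to the other.

\subsection{Comparison with Prior Work}

Formulas for the MMSE with pooled data are due to \citet{Barbier} and \citet{LM} for homogeneous noise, and to \citet{Reeves}, \citet{BR} and \citet{GKKZ} for structured noise. For block models, AMP is analyzed by \citet{PKK} and \citet{RR}, and spectral methods by \citet{MKK}.

Exact lower bounds inside the gap are known for restricted classes of estimators. These include first-order methods \citep{CMW} and low-degree polynomials \citep{MW,Li}, most recently of degree $o(N)$ \citep{FJSW}. \citet{DK} prove low-degree bounds for detection under inhomogeneous noise. All of these bounds match AMP or its linearization. Our sites may compute arbitrary functions, and the answer can be strictly better than AMP.

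There is a large literature on estimation with limited communication \citep{Shamir,BGMNW,BHO}, including planted problems and tensor PCA \citep{RWYZ,DH}. Those results give rates up to constant or logarithmic factors. In \eqref{eq:model} all phase transitions occur within a constant factor of each other, so an exact analysis is needed to separate them.

Our protocol follows the principle of turbo decoding, in which optimal local decoders exchange extrinsic information. The recursion \eqref{eq:turbo} below is the analog of the transfer chart of \citet{tenBrink}. The contribution here is to prove that this recursion is exact and that no other protocol does better. Further borrowed ideas are credited in Section~\ref{sec:outline}.

\section{Fundamental Limits}

As in \citet{BR}, we allow side information
\begin{align}\label{eq:side}
y_k=\sqrt{r_k}\,x_k+w_k,\qquad k=1,\dots,K,
\end{align}
with independent standard Gaussian noise. It is known to all sites. Inequalities between vectors are entrywise, and $r>0$ means that every entry is positive.

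\begin{assumption}\label{as}
The numbers $K,L$ and the parameters $r,\Lambda_1,\dots,\Lambda_L$ are fixed, and $n_k/N\to\beta_k\in(0,\infty)$. The latent variables are independent. Those in group $k$ have a distribution $P_k$ with bounded support, unit second moment and positive variance.
\end{assumption}

In a \emph{$b$-bit protocol}, the board, the side information and shared randomness determine which site writes next. That site writes one bit, which may also depend on its own data and private randomness. After $b$ bits, one site produces an estimate from everything it knows. We write $\mse_k(b)$ and $\mse_{k\ell}(b)$ for the infima, over all such protocols, of
\[
\frac{1}{n_k}\E\|x_k-\hat x_k\|^2
\qquad\text{and}\qquad
\frac{1}{n_kn_\ell}\E\|x_kx_\ell^\top-\hat X_{k\ell}\|_F^2 .
\]

Let $X\sim P_k$ and $Z\sim\normal(0,1)$ be independent. Let $D_k(\gamma)$ be the relative entropy of $\sqrt\gamma X+Z$ with respect to $Z$, and put
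\[
F_k(\gamma)\coloneqq 2\beta_kD_k'(\gamma)=\beta_k\E\big[\E[X\mid\sqrt\gamma X+Z]^2\big],
\qquad
g_k(q_k)\coloneqq\sup_{\gamma\ge0}\Big\{\frac{\gamma q_k}{2}-\beta_kD_k(\gamma)\Big\}.
\]
The function $F_k$ is smooth, strictly increasing and smaller than $\beta_k$. The map $F$ acts entrywise on vectors. The \emph{potential} is
\begin{align}\label{eq:Phi}
\Phi(q)\coloneqq\frac12r^\top q+\frac12q^\top\Lambda q-\sum_{k=1}^Kg_k(q_k),\qquad 0\le q\le\beta .
\end{align}
When $r>0$ and $\Phi$ has a unique maximizer $q^*$, the MMSE of $x_k$ with pooled data tends to $1-q_k^*/\beta_k$ \citep{BR}.

Call a point $q$ with $\Phi(q)>-\infty$ an \emph{equilibrium} if
\begin{align}\label{eq:equil}
\Phi(q')-\Phi(q)\le\frac12(q'-q)^\top(\Lambda-\Lambda_p)(q'-q)
\qquad\text{for every site $p$ and all } q\le q'\le\beta .
\end{align}
In words, a site can move from $q$ to $q'$ only if the gain in potential exceeds a quadratic penalty for the data that it does not hold.

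For $r>0$ there is a least equilibrium $\bar q(r)$, and it is nondecreasing in $r$ (Lemma~\ref{lem:equil}). For $r\ge0$ let $\bar q(r+)\coloneqq\lim_{\eps\downarrow0}\bar q(r+\eps\one)$. By monotonicity, $\bar q(r+)=\bar q(r)$ at all but countably many points of each line parallel to $\one$, and hence for almost every $r$. Our main result is the following.

\begin{theorem}\label{thm:main}
Consider Assumption~\ref{as} with $r>0$ and $\bar q(r+)=\bar q(r)\eqqcolon\bar q$. If $b_N/N\to\infty$ and $b_N/N^2\to0$, then for all $k,\ell$,
\[
\lim_{N\to\infty}\mse_k(b_N)=1-\frac{\bar q_k}{\beta_k},
\qquad
\lim_{N\to\infty}\mse_{k\ell}(b_N)=1-\frac{\bar q_k\bar q_\ell}{\beta_k\beta_\ell}.
\]
\end{theorem}

Theorem~\ref{thm:main} follows from two bounds that need no continuity condition. The lower bound also holds without side information.

\begin{theorem}\label{thm:upper}
Consider Assumption~\ref{as} with $r>0$, and let $q=\bar q(r)$. For every $\kappa>0$ there is a constant $C$ such that
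\[
\limsup_{N\to\infty}\mse_k(CN)\le1-\frac{q_k}{\beta_k}+\kappa,
\qquad
\limsup_{N\to\infty}\mse_{k\ell}(CN)\le1-\frac{q_kq_\ell}{\beta_k\beta_\ell}+\kappa .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Consider Assumption~\ref{as} with $r\ge0$, and let $q=\bar q(r+)$. If $b_N=o(N^2)$, then
\[
\liminf_{N\to\infty}\mse_k(b_N)\ge1-\frac{q_k}{\beta_k},
\qquad
\liminf_{N\to\infty}\mse_{k\ell}(b_N)\ge1-\frac{q_kq_\ell}{\beta_k\beta_\ell}.
\]
\end{theorem}

The least equilibrium can be computed by applying the pooled formula one site at a time. Put $M_p=\Lambda_p+\Lambda_p^\top$ and $M=\sum_pM_p$. Let $Q^-(\rho,M_p)$ and $Q^+(\rho,M_p)$ be the least and greatest maximizers of \eqref{eq:Phi} with $(\rho,\Lambda_p)$ in place of $(r,\Lambda)$. Starting from $q^{p,0}=0$, define
\begin{align}\label{eq:turbo}
\rho^{p,t}=r+\sum_{p'\ne p}M_{p'}q^{p',t-1},\qquad q^{p,t}=Q^-(\rho^{p,t},M_p).
\end{align}
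Then $q^{p,t}$ increases to $\bar q(r)$ for every $p$. Thus each site uses its own data optimally, while the other sites act on it as Gaussian side information. For $L=1$, the recursion stops after one step at the least global maximizer of $\Phi$.

\subsection{Proof Outline}\label{sec:outline}

For Theorem~\ref{thm:upper}, each site multiplies its matrix by its current estimate, leaving out one portion of the variables at a time, and posts the result. The difficulty is feedback: what a site receives depends on its own data through its earlier messages. We use permutation symmetry and the method of types to show that the other sites nevertheless act as independent Gaussian channels, up to a likelihood ratio $e^{o(N)}$. A blowing-up argument in the spirit of \citet{AGK} gives local estimators that tolerate this factor.

For Theorem~\ref{thm:lower}, we first run the protocol just described and then an arbitrary one. A referee stops the second protocol once it has revealed $\eta N$ further nats about the signal. Three facts show that this almost never happens.
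\begin{enumerate}
\item No site learns more than the board does. This is a pathwise form of the inequality between internal and external information \citep{BBCR}. For small $\eta$, every site therefore remains close to $\bar q$.
\item The knowledge of the sites obeys the state evolution inequality $q\le F(r+Mq)$. Close to $\bar q$, this forces $q\le\bar q$.
\item Sites that know no more than $\bar q$ cannot have revealed more than the first protocol already did.
\end{enumerate}
The last two facts come from a cavity argument. After slight smoothing, $o(N^2)$ bits carry only $o(N)$ nats about a typical row, by a Fisher information bound like that of \citet{BHO}. The transport inequality of \citet{Talagrand} then lets us replace that row by fresh noise in all directions that its owner cannot predict. We also use the two-replica calculation for random projections \citep{DF}. The referee uses a randomized threshold, as in differential privacy \citep{DNRRV}, so that the stopping time is insensitive to any one variable. Full proofs are in Appendix~\ref{app}.

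\section{Comparison with Message Passing}\label{sec:amp}

Let $q^{\mathrm{AMP}}(r)$ be the least solution of $q=F(r+Mq)$, which describes Bayes AMP on the pooled data \citep{PKK,RR}. For $r>0$, the point $\bar q(r)$ solves the same equation. Each iterate in \eqref{eq:turbo} satisfies $q^{p,t}=F(\rho^{p,t}+M_pq^{p,t})$, so induction gives
\[
q^{\mathrm{AMP}}(r)\le\bar q(r)\le q^{\mathrm{AMP}}(r+\delta\one),\qquad \delta\coloneqq\max_{p,k}(M_p\beta)_k .
\]
Thus AMP is the limit of many small sites. For sites of any size, $\bar q=q^{\mathrm{AMP}}$ if and only if $q^{\mathrm{AMP}}$ satisfies \eqref{eq:equil}. The next result locates the weak recovery threshold as the side information vanishes.

\begin{theorem}\label{thm:weak}
Consider Assumption~\ref{as} with centered priors, and let $\varrho$ be the spectral radius of $\diag(\beta)M$. If $\varrho<1$ and $Q^+(0,M_p)=0$ for every $p$, then $\bar q(0+)=0$. If $\varrho>1$, or if $Q^+(0,M_p)\ne0$ for some $p$, then $\bar q(0+)\ne0$.
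\end{theorem}

For example, take $K=1$, $\beta=1$ and $M_p=\lambda$ at each of $L$ sites. Let $\lambda_*=\sup\{\lambda:Q^+(0,\lambda)=0\}$. Pooling the data lowers the threshold from $\lambda_*$ to $\lambda_*/L$. With $o(N^2)$ bits, the threshold is $\min\{\lambda_*,1/L\}$.

With side information, interaction can beat both AMP and the individual sites. Take $L=2$ and a sparse Rademacher prior with entropy below $1/8$. Since $g_1(1)$ equals the entropy, $\lambda_*<1/2$. Since $F'(0)=1$, there is $q_0>0$ such that, for small $r$ and all $\lambda\le2\lambda_*$, every solution of $q=F(r+\lambda q)$ is either $O(r)$ or at least $q_0$. Let $\lambda_r\in(0,\lambda_*]$ be the least $\lambda$ with $Q^+(r,\lambda)\ge q_0$, and suppose that
\[
\frac{\lambda_r}{1+F(r)}<\lambda<\lambda_r .
\]
Each site alone has overlap $O(r)$, and so does AMP on the pooled data. However, Lemma~\ref{lem:max} gives
\[
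\bar q(r)\ge Q^-(r+\lambda F(r),\lambda)\ge Q^+(r,\lambda_r)\ge q_0 .
\]
So $O(N)$ bits produce an overlap that stays bounded away from zero however small $r$ is.

\section{Conclusion}

The potential of \citet{BR} determines the optimal error for every division of the blocks among sites. A linear number of bits comes arbitrarily close to this error, and no subquadratic number improves on it.

Our results assume bounded priors. The upper bound needs positive, though arbitrarily weak, side information, and its local computations are not efficient. At the exceptional points where $\bar q(r+)\ne\bar q(r)$, the two bounds do not meet. The main open question is the tradeoff between error and communication at $cN^2$ bits.

\appendix

\section{Proofs of Main Results}\label{app}

\subsection{Preliminaries}

Constants $C,c>0$ do not depend on $N$, and ``w.h.p.'' means with probability tending to one. Let $x\in\R^n$ be the stacked signal, and let $\cX$ be a compact interval containing $0$ and the supports of all the priors. For variables $i,j$ in groups $k,\ell$, write $M_p(i,j)=(M_p)_{k\ell}$. We work with the symmetric observations
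\begin{align}\label{eq:sym}
Y^p_{ij}=Y^p_{ji}=\sqrt{M_p(i,j)/N}\,x_ix_j+W^p_{ij},\qquad i<j .
\end{align}
Each site can pass between \eqref{eq:sym} and the off-diagonal part of \eqref{eq:model} by a rotation and private randomness. The diagonal entries have total signal energy $O(1)$. Replacing them by noise therefore gives a contiguous model, which does not affect statements that hold w.h.p.

The only result on spiked matrices that we use is \citet[Theorem~1]{BR}: under Assumption~\ref{as}, the relative entropy of the pooled observations with respect to pure noise is
\begin{align}\label{eq:BR}
N\max_{0\le q\le\beta}\Phi(q)+o(N).
\end{align}
Their statement restricts the supremum in $g_k$ to $\gamma\ge r_k$. This does not change the maximum, since both objectives are nondecreasing in $q_k$ below $F_k(r_k)$ and they agree when $q\ge F(r)$.

We use the rectangle property of protocols. With shared randomness fixed, the probability of a partial transcript $z$ given all the data has the form $\prod_pf_p(z\mid Y^p,y)$. Consequently, the sites' private inputs are independent given $x$, $y$ and the transcript. We also use the following form of Markov's inequality. If $X$ has density $f$, and $f'$ is any other probability density, then
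\begin{align}\label{eq:LR}
\bbP\big(f'(X)>e^uf(X)\big)\le e^{-u}.
\end{align}

Let $\proj_V$ denote orthogonal projection onto a subspace $V$. The \emph{score} of an estimate $m=(m_1,\dots,m_K)$ is the vector with entries
\[
\score_k(m)\coloneqq\frac{2\langle m_k,x_k\rangle-\|m_k\|^2}{N}=\frac{\|x_k\|^2-\|x_k-m_k\|^2}{N}.
\]
If $m_k\in V$, then $\score_k(m)\le\|\proj_Vx_k\|^2/N$.

\subsection{The Variational Problem}

For $\rho\ge0$ and a symmetric matrix $A$ with nonnegative entries, let
\[
\Phi_{\rho,A}(q)=\tfrac12\rho^\top q+\tfrac14q^\top Aq-\sum_kg_k(q_k).
\]
The first lemma uses the lattice argument of \citet{Topkis}.

\begin{lemma}\label{lem:max}
The function $\Phi_{\rho,A}$ has least and greatest maximizers $Q^\pm(\rho,A)$, with these properties.
\begin{enumerate}
\item If $\rho+Aq\le\rho'+A'q$ for all $0\le q\le\beta$, then $Q^\pm(\rho,A)\le Q^\pm(\rho',A')$. If the inequality is always strict in every entry, then $Q^+(\rho,A)\le Q^-(\rho',A')$.
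\item The entries of $Q^-$ are lower semicontinuous in $(\rho,A)$, and those of $Q^+$ are upper semicontinuous.
\item If $\rho>0$, every maximizer satisfies $q=F(\rho+Aq)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Psi=\Phi_{\rho,A}$ and $\Psi'=\Phi_{\rho',A'}$. They are upper semicontinuous, so their sets of maximizers are nonempty and compact. Let $q$ and $q'$ be respective maximizers. Under the hypothesis of part 1, $\Psi'-\Psi$ is nondecreasing. Since $\Psi$ is supermodular,
\[
0\ge\Psi'(q\vee q')-\Psi'(q')\ge\Psi(q\vee q')-\Psi(q')\ge\Psi(q)-\Psi(q\wedge q')\ge0 .
\]
So $q\vee q'$ maximizes $\Psi'$ and $q\wedge q'$ maximizes $\Psi$. In the strict case, $q\vee q'=q'$. Taking $\Psi'=\Psi$ shows that $Q^\pm$ exist, and part 1 follows. Part 2 holds because limits of maximizers are maximizers.

For part 3, note that $2g_k'$ vanishes up to $F_k(0)$, equals $F_k^{-1}$ above that point, and tends to infinity at $\beta_k$. So maximizers are interior, and the stationarity condition is $q=F(\rho+Aq)$.
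\end{proof}

\begin{lemma}\label{lem:equil}
For $r>0$, the iterates \eqref{eq:turbo} increase to a common limit $\bar q$, which is the least equilibrium. For every $p$,
\begin{align}\label{eq:fp}
\bar q=F(r+M\bar q)=Q^-\big(r+(M-M_p)\bar q,\,M_p\big).
\end{align}
The limit is nondecreasing and lower semicontinuous in $(r,M_1,\dots,M_L)$. If all the $M_p$ are multiplied by $1+\eps$, the new limit is at most $\bar q(r+\eps M\beta)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:max}, the iterates increase to limits satisfying $q^p=Q^-(r+\sum_{p'\ne p}M_{p'}q^{p'},M_p)$. By part 3, $q^p=F(r+\sum_{p'}M_{p'}q^{p'})$, which does not depend on $p$. This proves \eqref{eq:fp}.

For any $q$, let $\Psi_p=\Phi_{r+(M-M_p)q,\,M_p}$. Expanding the square shows that \eqref{eq:equil} says $\Psi_p(q')\le\Psi_p(q)$ for all $q'\ge q$. So $\bar q$ is an equilibrium. If $q$ is any equilibrium and $q'$ maximizes $\Psi_p$, then
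\[
\Psi_p(q\wedge q')\ge\Psi_p(q')+\Psi_p(q)-\Psi_p(q\vee q')\ge\Psi_p(q').
\]
Thus the least maximizer of $\Psi_p$ is at most $q$. By induction, all iterates are at most $q$. The remaining claims follow from Lemma~\ref{lem:max} by induction on $t$ and taking the supremum.
\end{proof}

\subsection{Estimation at One Site}

In this subsection there is one matrix $Y$ as in \eqref{eq:sym}, with parameter $A$, and side information $y$ of strength $\rho>0$. We abbreviate $Q^\pm(\rho,A)$ to $Q^\pm(\rho)$.

\begin{lemma}\label{lem:A}
For every $\kappa>0$ there is $c>0$ with the following property. Let $d_N=o(N)$ and let $N$ be large. Every subspace $V\subseteq\R^{n_k}$ of dimension at most $d_N$ that is computed from $(Y,y)$ and independent randomness satisfies
\[
\bbP\big(\|\proj_Vx_k\|^2\ge N(Q_k^+(\rho)+\kappa)\big)\le e^{-cN}.
\]
\end{lemma}

\begin{proof}
Fix the independent randomness. Add an independent observation $y^\circ=\sqrt s\,x_k+w^\circ$, with $s>0$ so small that $Q_k^+(\rho+se_k)\le Q_k^+(\rho)+\kappa/4$. Let $R$ and $R'$ be the likelihood ratios of $(Y,y)$ and $(Y,y,y^\circ)$ against pure noise.

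Both $\log R$ and $\log R'$ are $C\sqrt N$-Lipschitz in the Gaussian noise, and change by at most $C$ when one $x_j$ changes. So for each $u>0$, they deviate from their means by $uN$ with exponentially small probability. By \eqref{eq:BR},
\[
\E\log(R'/R)\le\tfrac12sN\big(Q_k^+(\rho)+\kappa/4\big)+o(N).
\]

Take a $\sqrt{\kappa N/4}$-net of a ball of radius $C\sqrt N$ in $V$ that contains $\proj_Vx_k$. It has $e^{o(N)}$ points. Let $R''$ be the average of $\exp(\sqrt s\langle v,y^\circ\rangle-s\|v\|^2/2)$ over the net. Relative to the standard Gaussian measure, $R'/R$ is the conditional density of $y^\circ$, and $R''$ is another density. By \eqref{eq:LR}, $\log R''\le\log(R'/R)+uN$ except with probability $e^{-uN}$. On the other hand, the net point $v$ nearest to $\proj_Vx_k$ gives
\[
\log R''\ge\tfrac12s\big(\|\proj_Vx_k\|^2-\kappa N/4\big)+\sqrt s\langle v,w^\circ\rangle-o(N).
\]
Since $v$ is independent of $w^\circ$, the inner product term exceeds $-uN$ except with exponentially small probability. Choose $u$ to be a small multiple of $s\kappa$.
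\end{proof}

\begin{lemma}\label{lem:B}
For all $\kappa,\eps>0$ there are $\delta,c>0$, a randomized estimator $m(Y,v)\in\cX^n$, and an event $\mathcal E$ determined by $(x,Y)$ that holds w.h.p., with the following property. Given $(x,Y)\in\mathcal E$, with probability at least $1-e^{-cN}$ over $y$, every $v$ with $\|v-y\|\le\delta\sqrt N$ satisfies
\[
\pi(v)\coloneqq\bbP\big(\score(m(Y,v))\ge Q^-(\rho)-\kappa\one\ \big|\ x,Y\big)\ge e^{-\eps N}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:max}, we can choose $\rho'=\rho-t\one>0$ with $t>0$ such that $Q^-(\rho')=Q^+(\rho')\ge Q^-(\rho)-\kappa\one/2$. The limit in \eqref{eq:BR} is differentiable at $\rho'$. By convexity and the I-MMSE relation, the expected score of the posterior mean at strength $\rho'$ tends to $Q^+(\rho')$. The score is bounded, and Lemma~\ref{lem:A} controls its upper tail. So it converges in probability.

Let $m(Y,v)$ be this posterior mean, evaluated at the side information $\sqrt{\rho_k'/\rho_k}\,v_k+\sqrt{1-\rho_k'/\rho_k}\,\xi_k$, with $\xi$ a fresh standard Gaussian vector. Let $\mathcal E$ be the event that $\{\pi(y)\ge1/2\}$ has conditional probability at least $1/2$ given $(x,Y)$. Then $\mathcal E$ holds w.h.p.

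On $\mathcal E$, Gaussian concentration puts $y$ within $\delta\sqrt N$ of a point $v'$ with $\pi(v')\ge1/2$, except with probability $e^{-\delta^2N/2}$. Shifting $\xi$ and applying Cauchy--Schwarz gives $\pi(v')^2\le\pi(v)\exp(C\|v-v'\|^2)$. Take $\delta$ small.
\end{proof}

\subsection{Probing Protocols}

Let $r>0$. Split the variables into $J$ \emph{folds}, each containing $n_k/J+O(1)$ variables from group $k$. A \emph{cell} is the intersection of a fold and a group. Fix $\sigma>0$ with $\sigma^2<\min_kr_k$. Using shared randomness, split the side information into conditionally independent parts $y',y''$ of strengths $r-\sigma^2\one$ and $\sigma^2\one$. From now on $y=(y',y'')$. Let $[\,\cdot\,]$ denote entrywise rounding to the nearest point of $h\mathbb Z\cap[-1/h,1/h]$, for a small fixed $h>0$.

Site $p$ \emph{probes} a fold $B$ with a vector $m\in\cX^n$ that vanishes on $B$ by posting
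\[
\Big[\,N^{-1/2}\sum_{i\notin B}\sqrt{M_p(i,j)}\,m_iY^p_{ij}+\sigma\xi_j\Big],\qquad j\in B,
\]
where the $\xi_j$ are fresh private standard Gaussians. Here $m_i$ is a single coordinate. Let $U$ be the transcript, and let $U_j$ list the numbers posted for variable $j$. A \emph{probing protocol} is a fixed finite schedule of probes with three properties.
\begin{enumerate}
\item[(P1)] It uses $y$ only through $[y]$.
\item[(P2)] For each fold $B$, the vectors that probe $B$, together with $(x_i)_{i\notin B}$, are independent of all the variables $x_j,y_j,W^p_{ij},\xi_j$ with $j\in B$.
\item[(P3)] The law of $(x,[y],U)$ is invariant under permutations within cells.
\end{enumerate}
Such a protocol uses $O(N)$ bits. If site $p$ probes the fold of $j$ with $m^1,m^2,\dots$, put
\[
c_a=\frac1N\sum_iM_p(i,j)m^a_ix_i,\qquad \Sigma_{ab}=\frac1N\sum_iM_p(i,j)m_i^am_i^b .
\]
These numbers depend on $j$ only through its cell. Let $\theta$ collect them over all sites and cells. It lies in a fixed compact set, on which each $\Sigma$ is positive semidefinite. Let $\hat\theta$ be the nearest point of a $1/N$-net $\Theta_N$ of this set. The net has polynomial size.

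Let $\Gamma_{p,\theta}(\cdot\mid x_j)$ be the law of a rounded $\normal(cx_j,\Sigma+\sigma^2I)$ vector, and let $\Gamma_\theta=\prod_p\Gamma_{p,\theta}$. These probabilities are bounded below, and their logarithms are Lipschitz in $(\theta,x_j)$. By (P2), we have the following.
\begin{quote}
$(*)$ Given $(x_i)_{i\notin B}$ and the vectors that probe $B$, the triples $(x_j,y_j,U_j)$, $j\in B$, are independent. The pairs $(x_j,y_j)$ have their usual law, and $U_j$ has conditional law $\Gamma_\theta(\cdot\mid x_j)$.
\end{quote}
This concerns one fold at a time. The next lemma gives a joint statement that also includes a site's own data.

Let $A_p$ denote all private data and randomness of site $p$. For $\vartheta\in\Theta_N$, let $\bbQ^p_\vartheta$ be the law of $(x,y,A_p,U)$ when each other site $p'$ ignores the board and draws its messages from $\Gamma_{p',\vartheta}(\cdot\mid x_j)$, independently over $j$.

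\begin{lemma}\label{lem:decouple}
In a probing protocol, $\log(d\bbP/d\bbQ^p_\vartheta)$ evaluated at $\vartheta=\hat\theta$ is $o_P(N)$. In particular, if events $E_\vartheta$ satisfy $\max_\vartheta\bbQ^p_\vartheta(E_\vartheta)\le e^{-cN}$, then $\bbP(E_{\hat\theta})\to0$.
\end{lemma}

\begin{proof}
Let $\tilde x$ be $x$ rounded to a grid of mesh $\delta$. Bounding the mutual information by the signal energy of the rounding error gives $I(x;y,Y\mid\tilde x)\le C\delta^2N$. With (P1),
\[
H(U\mid x,y)=H(U\mid x,[y])\ge H(U\mid\tilde x,[y])-C\delta^2N .
\]
Divide each cell into classes according to the value of $(\tilde x_j,[y_j])$. By (P3), given $(\tilde x,[y])$ and the empirical distribution of the $U_j$ in each class, $U$ is uniform over the compatible arrangements. Hence $H(U\mid\tilde x,[y])$ is at least the expected sum, over classes, of class size times empirical entropy, minus $O(\log N)$.

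By $(*)$ and the law of large numbers, the empirical distribution in a large class is within $C\delta+o_P(1)$ of $\Gamma_\theta(\cdot\mid x_j)$ for each member $j$. Letting $N\to\infty$ and then $\delta\to0$, we obtain
\begin{align}\label{eq:entropy}
H(U\mid x,y)\ge\E\sum_jH\big(\Gamma_\theta(\cdot\mid x_j)\big)-o(N)=-\E\sum_j\log\Gamma_{\hat\theta}(U_j\mid x_j)-o(N).
\end{align}

Averaging the rectangle factors over the data gives $\bbP(U\mid x,y)=\prod_pf_p(U\mid x,y)$. Let $U_j^p$ be the part of $U_j$ posted by site $p$, and put
\[
\ell_p(\vartheta)=\log\frac{f_p(U\mid x,y)}{\prod_j\Gamma_{p,\vartheta}(U_j^p\mid x_j)} .
\]
Then \eqref{eq:entropy} says $\sum_p\E\ell_p(\hat\theta)\le o(N)$. Replacing site $p$ by the source $\Gamma_{p,\vartheta}$ gives a probability law on transcripts, so $\E e^{-\ell_p(\vartheta)}\le1$ for each fixed $\vartheta$. The negative part of $\ell_p(\hat\theta)$ therefore has mean $O(\log N)$. It follows that $\E|\ell_p(\hat\theta)|=o(N)$ for each $p$.

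Finally, $\log(d\bbP/d\bbQ^p_\vartheta)=\sum_{p'\ne p}\ell_{p'}(\vartheta)$. The last assertion follows by summing over $\Theta_N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:protocol}
For $r>0$ and $\kappa>0$ there is a probing protocol, with $h$ as small as desired, such that w.h.p.:
\begin{enumerate}
\item every site holds an estimate with score at least $\bar q-\kappa\one$;
\item in each cell of group $k$, the sum of $\sqrt{r_k-\sigma^2}\,y_j'$ and the sites' last messages, before rounding, has signal-to-noise ratio at least $(r+M\bar q)_k-\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C_0$ be a large constant depending only on $M$ and $L$. Take $T$ large and $\kappa_T$ small. By lower semicontinuity of $Q^-$, choose $\kappa_{T-1}>\dots>\kappa_0>0$ in turn, and then $J$, so that $\tilde\rho^{p,t}\coloneqq\rho^{p,t}-C_0\kappa_{t-1}\one>0$ and
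\begin{align}\label{eq:slack}
a\,Q^-(\tilde\rho^{p,t},aM_p)\ge q^{p,t}-\kappa_t\one/2\qquad\text{whenever }1-(T+1)/J\le a\le1 .
\end{align}
The left side is the least maximizer for the model with group sizes $a\beta$. Take $\sigma^2\le\kappa_0$.

For $t\le T$ and every set $S$ of at most $T+1-t$ folds, site $p$ will compute a vector $m^{p,t,S}\in\cX^n$ such that
\begin{align}\label{eq:induct}
\score(m^{p,t,S})\ge q^{p,t}-\kappa_t\one\qquad\text{w.h.p.}
\end{align}
This vector vanishes on $S$ and uses no observation or message that involves a variable in $S$. This ensures (P2). We start with $m^{p,0,S}=0$.

For the inductive step, every site $p'\ne p$ probes every fold $B\notin S$ with $m^{p',t-1,S\cup\{B\}}$. For $j$ in group $k$, let $z_j$ be the sum of these messages and $\sqrt{r_k-\sigma^2}\,[y_j']$. Without rounding, $z_j$ would have the form $\bar cx_j+\normal(0,\bar\Sigma)$, where $\bar c$ and $\bar\Sigma$ are determined by $\theta$ and the cell of $j$. A probe by site $p'$ with a vector $m$ has $2c-\Sigma=(M_{p'}\score(m))_k$. So by the induction hypothesis, w.h.p.\ both $\theta$ and $\hat\theta$ satisfy
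\begin{align}\label{eq:snr}
\bar c^2/\bar\Sigma\ge2\bar c-\bar\Sigma\ge\tilde\rho_k\qquad\text{in every cell outside $S$},
\end{align}
where $\tilde\rho=\tilde\rho^{p,t}$.

Site $p$ does not know $\hat\theta$. For each $\vartheta\in\Theta_N$ satisfying \eqref{eq:snr}, it forms
\[
v_j=\frac{\sqrt{\tilde\rho_k}}{\bar c}\,z_j+\sqrt{1-\tilde\rho_k\bar\Sigma/\bar c^2}\;\xi_j'
\]
with fresh Gaussian noise $\xi'$. It then runs the estimator of Lemma~\ref{lem:B}, for the variables outside $S$ and with accuracy $\kappa_t/4$, independently $\lceil e^{2\eps N}\rceil$ times on $v$. This gives a list of at most $e^{3\eps N}$ candidates in all. For each group $k$, it keeps the candidate that maximizes $2\langle m_k,[y''_k]\rangle/\sigma-\|m_k\|^2$.

Fix $\vartheta$ satisfying \eqref{eq:snr}, and work under $\bbQ^p_\vartheta$ on the event $\mathcal E$ of Lemma~\ref{lem:B}. Without rounding, the vector $v$ for this $\vartheta$ would be side information of strength exactly $\tilde\rho$, independent of $Y^p$ given $x$. By Gaussian concentration, the rounding errors have norm at most $\delta'\sqrt N$ except with exponentially small probability, where $\delta'\to0$ as $h\to0$. So by Lemma~\ref{lem:B} and \eqref{eq:slack}, the list contains a vector with score at least $q^{p,t}-3\kappa_t\one/4$, again with exponentially small failure probability.

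Under $\bbQ^p_\vartheta$, the list is independent of $y''$ given $x$. A union bound shows that the selection criterion equals $N\score_k(m)$ up to $C(\sqrt\eps+\delta')N/\sigma$ throughout the list, except with exponentially small probability. Choose $\eps$ and then $h$ small. Lemma~\ref{lem:decouple}, applied to the probes made so far, now gives \eqref{eq:induct} under $\bbP$.

To maintain (P3), the site applies a private uniform permutation within cells to its inputs, runs the rule above, and undoes the permutation. The joint law of the signal and these inputs is invariant by induction, so the success probability does not change.

Finally, each site $p$ probes each fold $B$ with $m^{p,T,\{B\}}$. Part 1 is \eqref{eq:induct} with $S=\emptyset$, and part 2 follows as in \eqref{eq:snr}.
\end{proof}

If $\score_k(m)\ge\bar q_k-\kappa>0$, then $\langle m_k,x_k\rangle\ge\|m_k\|\sqrt{N(\bar q_k-\kappa)}$. Rescale $m_k$ to have squared norm $N\bar q_k$. The estimates $m_k$ and $m_km_\ell^\top$ have bounded normalized losses, which w.h.p.\ exceed the claimed limits by $O(\kappa)$ at most. This proves Theorem~\ref{thm:upper}.

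\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Reduction to subspaces}
It is enough to prove that
\begin{align}\label{eq:goal}
\|\proj_Vx_k\|^2\le N\bar q_k(r+)+o_P(N)
\end{align}
for every subspace $V$ of dimension at most $\sqrt N$ determined by the transcript. Indeed, clip the entries of a matrix estimate $\hat X$ so that $\|\hat X\|_F\le CN$. Let $V,V'$ be spanned by its leading $\lfloor\sqrt N\rfloor$ left and right singular vectors. The remaining singular values are $o(N)$, so
\[
\|x_kx_\ell^\top-\hat X\|_F^2\ge\|x_k\|^2\|x_\ell\|^2-\|\proj_Vx_k\|^2\|\proj_{V'}x_\ell\|^2-o(N^2).
\]
For a vector estimate, take its span. The output site can post these subspaces, up to negligible error, with $O(N^{3/2}\log N)$ further bits.

\paragraph{A slightly stronger model}
Fix $\eps>0$. Multiply all the $M_p$ by $1+\eps$, and replace $r$ by $r+t\one$. Choose $t\in(0,\eps)$ to be a point where the new least equilibrium is differentiable in $t$, which is possible by monotonicity. By Lemma~\ref{lem:equil}, the new equilibrium is at most $\bar q(r+\eps\one+\eps M\beta)$, and this tends to $\bar q(r+)$ as $\eps\to0$. The given protocol can be run in the new model by adding noise.

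From now on $r$, $M_p$ and $\bar q$ refer to the new model, and we prove \eqref{eq:goal} with $\bar q$ on the right. We fix the shared randomness of the given protocol at its least favorable value.

Differentiability has two consequences. First, put $\rho^p=r+(M-M_p)\bar q$. Lemma~\ref{lem:max} and \eqref{eq:fp} give $Q^+(\rho^p,M_p)\le\bar q(r+s\one)$ for all $s>0$. Hence
\begin{align}\label{eq:unique}
Q^+(\rho^p,M_p)=\bar q\qquad\text{for every }p .
\end{align}
Second, put $\bar\gamma=r+M\bar q$, and let $d\ge\one$ be its derivative in $t$. Differentiating $\bar\gamma=r+MF(\bar\gamma)$ gives $r+MF(\bar\gamma+sd)=\bar\gamma+sd-s\one+o(s)$. So there are $s_0>0$ and $\alpha\in(0,1)$ with
\begin{align}\label{eq:contract}
r+MF(\bar\gamma+sd)\le\bar\gamma+\alpha sd,\qquad0\le s\le s_0 .
\end{align}

Choose $\kappa>0$ with $\bar q+\kappa\one\le F(\bar\gamma+s_0d)$. By \eqref{eq:unique}, choose $\nu>0$ with $Q^+(\rho^p+\nu\one,M_p)\le\bar q+\kappa\one/2$ for all $p$. Let $c$ be the constant of Lemma~\ref{lem:A} for these parameters and accuracy $\kappa/2$. Set $\eta=c/2$.

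\paragraph{The opening protocol}
Let $I_k(\gamma)=I(X;\sqrt\gamma X+Z)$ for $X\sim P_k$, and put $\bar I=\sum_k\beta_kI_k(\bar\gamma_k)$. Each site first adds private Gaussian noise of small variance $\eps'\in(0,\eps)$ to its data. All messages are computed from these smoothed data. The sites run the protocol of Lemma~\ref{lem:protocol}, with transcript $U$, and then the given protocol. Let $\Pi_t$ be the first $t$ of the $b$ bits of the latter, and put $Z_t=(U,\Pi_t)$.

If $\eps'$, $h$ and the accuracy in Lemma~\ref{lem:protocol} are small enough, then
\begin{align}\label{eq:base}
\log\frac{\bbP(y,U\mid x)}{\bbP(y,U)}\ge N(\bar I-\eta/4)\qquad\text{w.h.p.}
\end{align}
To see this, note that the ratio is the posterior density of $x$ relative to the prior. By \eqref{eq:LR} and a union bound over $\Theta_N$, it is w.h.p.\ at least $N^{-C}$ times the product over $j$ of the single-variable posterior densities computed from $(y_j,U_j)$ and $\Gamma_{\hat\theta}$. By $(*)$, the logarithm of this product equals the sum of the corresponding mutual informations, up to $o_P(N)$. These are at least $I_k(\bar\gamma_k)$ minus an arbitrarily small constant. This follows from part 2 of Lemma~\ref{lem:protocol}, the lower semicontinuity of $\bar q$, and the lower semicontinuity of mutual information under weak convergence as $h\to0$.

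The opening protocol also reveals no more than intended. In each cell of group $k$, the probes of each site $p$ satisfy
\begin{align}\label{eq:cap}
c^\top(\Sigma+\sigma^2I)^{-1}c\le(M_p\bar q)_k+o_P(1).
\end{align}
The left side is their joint signal-to-noise ratio. It is at most $N^{-1}\sum_\ell(M_p)_{k\ell}\|\proj_{V_\ell}x_\ell\|^2$, where $V_\ell$ is spanned by the group-$\ell$ parts of the site's probe vectors.

We prove \eqref{eq:cap} by induction over the probes. Suppose it holds so far, and site $p$ probes next. Fix $\nu'>0$, and consider any $\vartheta$ for which the other sites' ratios sum to at most $(M-M_p)\bar q+\nu'\one$. Under $\bbQ^p_\vartheta$, everything site $p$ knows can be simulated from $Y^p$ and side information of strength $\rho^p+\nu'\one$. Since $\nu'$ is arbitrary, Lemmas~\ref{lem:A} and~\ref{lem:decouple} and \eqref{eq:unique} give $\|\proj_{V_\ell}x_\ell\|^2\le N\bar q_\ell+o_P(N)$. This completes the induction.

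\paragraph{The referee}
For $0\le t\le b$, define
\[
\Delta_t=\log\frac{\bbP(\Pi_t\mid x,y,U)}{\bbP(\Pi_t\mid y,U)},\qquad
e_t=\exp\Big(\frac{\Delta_t-\eta N}{\sqrt N}\Big),\qquad
S_t=1+\sum_{s\le t}e_s,
\]
with $S_{-1}=1$. Given everything else, draw a time $\tau$ with
\begin{align}\label{eq:stop}
\bbP(\tau=t\mid\cdot\,)=\frac1{S_{t-1}}-\frac1{S_t}=\frac{e_t}{S_{t-1}S_t},\qquad\bbP(\tau=\infty\mid\cdot\,)=\frac1{S_b}.
\end{align}
Set $Z_\infty=Z_b$ and $\Delta_\infty=\Delta_b$.

With probability at least $1-1/N$, we have $S_t\le N$ for all $t<\tau$. Also $\Delta_0=0$, and $\Delta_t-\Delta_{t-1}$ is at most minus the log-probability of bit $t$ given $(y,Z_{t-1})$. This is at most $3\log N$ for all $t$ w.h.p. Finally, the referee stops at a time with $e_t<N^{-3}$ with probability $o(1)$. Therefore, w.h.p.,
\begin{align}\label{eq:level}
\Delta_\tau\le\eta N+o(N),\qquad\text{and}\qquad\Delta_\tau\ge\eta N-o(N)\ \text{ if }\tau<\infty .
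\end{align}

A \emph{hint} $y^\circ$ is a fixed finite list of independent observations of the form \eqref{eq:side}, with strengths tending to zero. The protocol and the referee do not use hints. A \emph{view} of site $p$ is a tuple $(Y^p,y,y^\circ,\tau,Z_\tau)$. Consider the following property.
\begin{quote}
$\mathrm H(q)$: For every site, hint and group $k$, each subspace $V$ of dimension $o(N)$ determined by the view satisfies $\|\proj_Vx_k\|^2\le Nq_k+o_P(N)$.
\end{quote}
We show that $\mathrm H(\bar q)$ holds and that $\tau=\infty$ w.h.p. Together these give \eqref{eq:goal}. The next lemma is proved in Appendix~\ref{app:cavity}.

\begin{lemma}\label{lem:cavity}
Assume $\mathrm H(q)$ with $0\le q\le\beta$. Fix a group $k$, and put $\gamma=(r+Mq)_k$. Let $\mathsf L(x,a)$ be a bounded measurable loss that is continuous in an action $a$ from a compact metric space. Let $\mathsf R$ be its Bayes risk for $X\sim P_k$ given $\sqrt\gamma X+Z$. Consider $\chi\in\{0,1\}$ and actions $a_j$ such that either
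\begin{enumerate}
\item[(a)] $\chi$ and all the $a_j$ are functions of one view of one site; or
\item[(b)] $\chi$ is a function of $\tau$, and $a_j$ is a function of $(x_{-j},y,\tau,Z_\tau)$, where $x_{-j}=(x_i)_{i\ne j}$.
\end{enumerate}
Then
\[
\liminf_{N\to\infty}\frac1{n_k}\sum_{j\text{ in group }k}\E\big[\chi\,(\mathsf L(x_j,a_j)-\mathsf R)\big]\ge0 .
\]
\end{lemma}

\paragraph{Step 1: $\mathrm H(\bar q+\kappa\one)$ holds}
Fix a site $p$. Write $\pi_s(\,\cdot\,)$ for the probability of the realized bit $s$, given $(y,Z_{s-1})$ and the variables in parentheses. By the rectangle property, $\pi_s(x,Y^p)$ equals $\pi_s(Y^p)$ when site $p$ writes, and equals $\pi_s(x)$ otherwise. Hence
\[
\frac{\bbP(\Pi_t\mid x,y,U,Y^p)}{\bbP(\Pi_t\mid y,U,Y^p)}
=e^{\Delta_t}\prod_{\substack{s\le t\\ p\text{ writes}}}\frac{\pi_s(\emptyset)}{\pi_s(x)}\prod_{\substack{s\le t\\ p\text{ does not}}}\frac{\pi_s(\emptyset)}{\pi_s(Y^p)} .
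\]
The two products are nonnegative supermartingales, in the filtrations of $(x,y,Z_t)$ and $(Y^p,y,Z_t)$ respectively. By the maximal inequality, both stay below $N$ w.h.p.

Define a law $\bbQ_{\vartheta,t}$ as follows. Draw $(x,y,Y^p,U)$ from $\bbQ^p_\vartheta$, draw $\Pi_t$ from $\bbP(\cdot\mid y,U,Y^p)$, and let the hint be pure noise. The hint has log-likelihood ratio $o_P(N)$. So by Lemma~\ref{lem:decouple} and \eqref{eq:level}, the density of $\bbP$ with respect to $\bbQ_{\vartheta,t}$, evaluated at $(\vartheta,t)=(\hat\theta,\tau)$, is at most $e^{\eta N+o(N)}$ w.h.p.

By \eqref{eq:cap}, w.h.p.\ $\hat\theta$ is a value for which the view under $\bbQ_{\vartheta,t}$ can be simulated from $Y^p$ and side information of strength $\rho^p+\nu\one$. For such values, Lemma~\ref{lem:A} bounds the $\bbQ_{\vartheta,t}$-probability of $\|\proj_Vx_k\|^2\ge N(\bar q_k+\kappa)$ by $e^{-2\eta N}$. Summing over the polynomially many pairs $(\vartheta,t)$ proves the claim.

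\paragraph{Step 2: $\mathrm H(q)$ implies $\mathrm H(F(r+Mq))$}
Let $V$ be determined by a view, with dimension at most $d_N=o(N)$ and $d_N\ge1$. Extend the hint by two observations $y^1,y^2$ of strength $s=\sqrt{d_N/N}$. Let $m_k$ be $\proj_Vy^1_k/\sqrt s$, clipped entrywise to $\cX$. Then
\[
\score_k(m)\ge\|\proj_Vx_k\|^2/N-o_P(1).
\]
The quantity $(2\langle m_k,y_k^2\rangle/\sqrt s-\|m_k\|^2)/N$ equals $\score_k(m)+o_P(1)$. Fix $u>0$, and let $\chi$ indicate that this quantity exceeds $F_k(\gamma)+u$.

Apply Lemma~\ref{lem:cavity}(a) with squared loss, for which $\mathsf R=1-F_k(\gamma)/\beta_k$. It gives $\E[\chi(\score_k(m)-F_k(\gamma))]\le o(1)$. Hence $\bbP(\chi=1)\to0$, which proves the implication.

By Step 1 and \eqref{eq:contract}, $\mathrm H(F(\bar\gamma+\alpha^is_0d))$ holds for every $i$. Therefore $\mathrm H(\bar q)$ holds.

\paragraph{Step 3: the referee does not stop}
Let $\tilde x$ be $x$ rounded to a grid of mesh $\delta$. We have
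\[
\max_t\ \log\frac{\bbP(y,Z_t\mid x)}{\bbP(y,Z_t\mid\tilde x)}\le C\delta^2N\qquad\text{w.h.p.}
\]
To see this, insert the law of $(y,Z_t)$ for data generated from the vector $\tilde x$. The ratio of the numerator to this law has mean at most $e^{C\delta^2N}$, by data processing for the $\chi^2$ divergence. The ratio of this law to the denominator is controlled by \eqref{eq:LR}. A union bound covers all $t$.

Let $a_j$ be the conditional distribution of $\tilde x_j$ given $(\tilde x_1,\dots,\tilde x_{j-1},y,Z_t)$, computed for fixed $t$ and then evaluated at $t=\tau$. Combine the last display with \eqref{eq:base} and \eqref{eq:level}. For small $\delta$, outside an event of vanishing probability,
\begin{align}\label{eq:toomuch}
\tau<\infty\quad\Longrightarrow\quad\sum_j\log\frac{a_j(\tilde x_j)}{\bbP(\tilde x_j)}\ge N(\bar I+\eta/2).
\end{align}
Apply Lemma~\ref{lem:cavity}(b) to each group, with $q=\bar q$, $\chi=1\{\tau<\infty\}$ and
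\[
\mathsf L(x_j,a)=-\log\Big(u+(1-u)\frac{a(\tilde x_j)}{\bbP(\tilde x_j)}\Big).
\]
The Bayes risk is at least $-I_k(\bar\gamma_k)$. So $\E[\chi\sum_j\mathsf L(x_j,a_j)]\ge-N\bar I\,\bbP(\tau<\infty)-o(N)$. For small $u>0$, \eqref{eq:toomuch} bounds the same expectation above by $-N(\bar I+\eta/4)\bbP(\tau<\infty)+o(N)$. Hence $\bbP(\tau<\infty)\to0$, and Theorem~\ref{thm:lower} follows.

\subsection{Proof of Lemma~\ref{lem:cavity}}\label{app:cavity}

\paragraph{The cavity measure}
Fix $j$ in group $k$. Let $\bbP^j$ be the law under which the data, the side information and the hint are generated with $x_j$ replaced by $0$. Define the vectors
\[
w_p=(Y^p_{ij})_{i\ne j},\qquad u_p=\big(\sqrt{M_p(i,j)}\,x_i\big)_{i\ne j},
\]
and let $Y_-^p$ be the rest of $Y^p$. Then
\begin{align}\label{eq:cavLR}
\frac{d\bbP}{d\bbP^j}=\exp\Big(x_jT-\frac{x_j^2S}{2}\Big),\qquad T=T_0+\frac1{\sqrt N}\sum_p\langle w_p,u_p\rangle .
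\end{align}
Here $T_0$ is a linear function of $(y_j,y_j^\circ)$. The variable $S$ is a bounded function of $x_{-j}$, and tends in probability to $s\coloneqq(r+M\beta)_k$. Under $\bbP^j$, we have $T\sim\normal(0,S)$ given $x$. So the ratio \eqref{eq:cavLR} and its inverse have bounded moments of every order.

We next remove $x_j$ from the referee. Define $\bar\Delta_t$ and $\bar\tau$ as before, but with $x_j$ set to $0$ in $\bbP(\Pi_t\mid x,y,U)$. The ratio of $\bbP(Z_t\mid x,y)$ at $x_j=0$ to its true value is a positive martingale with mean one. Its inverse is a submartingale with bounded mean. By the maximal inequality, $\max_t|\Delta_t-\bar\Delta_t|\le2\log N$ with probability $1-O(1/N)$.

On this event, the probabilities in \eqref{eq:stop} change by a factor $\exp(O(\log N/\sqrt N))$. So $\tau$ and $\bar\tau$ can be coupled to agree w.h.p., uniformly in $j$. We use $\bar\tau$ whenever we work with $\bbP^j$. Under $\bbP^j$, the variable $x_j$ is then independent of everything else.

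\paragraph{Choice of $j$}
Let $w=(w_p)_p$, and let $J_j=I(w;Z_b\mid x,y,y^\circ,Y_-)$ under $\bbP^j$. We claim that the average of $J_j$ over $j$ is $o(N)$.

The transcript depends on $Y$ only through $Y+\sqrt{\eps'}G$, with $G$ standard Gaussian. So $h_z=\bbP(Z_b=z\mid Y,y)$ satisfies
\[
\nabla_Y\log h_z=\E[G\mid Z_b=z,Y,y]/\sqrt{\eps'} .
\]
Conditioning a standard Gaussian vector on an event of probability $h_z$ gives it a mean of squared norm at most $2\log(1/h_z)$. Put $K_j=\sum_zh_z\|\nabla_w\log h_z\|^2$. Each matrix entry belongs to two rows, and the transcript has $b+O(N)$ bits. So pointwise,
\[
\sum_jK_j\le C(b+N),\qquad K_j\le CN,
\]
where the second bound is Jensen's inequality. The Gaussian logarithmic Sobolev inequality and Cauchy--Schwarz give
\[
J_j\le\tfrac12\E^jK_j\le C(\E K_j^2)^{1/2}\le C(N\,\E K_j)^{1/2}.
\]
The average over $j$ is at most $C\sqrt{b+N}=o(N)$, as claimed.

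Let $W_{(j)}$ collect the noise in all observations that involve $x_j$. Each noise variable occurs for at most two indices. Under $\bbP$, Shearer's inequality gives
\[
\sum_jI(W_{(j)};\chi\mid x)\le2\log2,\qquad\sum_jI(x_j;\chi)\le\log2 .
\]

Suppose the lemma fails. The summands are bounded, so along a subsequence we can choose $j=j_N$ with $J_j=o(N)$, with both of these informations tending to zero, and with
\begin{align}\label{eq:fail}
\E[\chi(\mathsf L(x_j,a_j)-\mathsf R)]\le-c<0 .
\end{align}
By Pinsker's inequality and $S\to s$, the variables $\chi$ and $T$ are then asymptotically independent under $\bbP$.

\paragraph{Replacing the row by fresh noise}
Work under $\bbP^j$, and put
\[
\cG=(x,y,y^\circ,Y_-,\bar\tau,Z_{\bar\tau}),\qquad\cF_p=(y,y^\circ,Y_-^p,\bar\tau,Z_{\bar\tau}).
\]
The conditional probability that $\bar\tau=t$ depends only on $(x_{-j},y,Z_t)$. So by the rectangle property, the $w_p$ are independent given $\cG$. The conditional law $\mu_p$ of $w_p$ is the standard Gaussian reweighted by $f_p$, and it depends only on $\cF_p$. Moreover,
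\[
\sum_p\E^jD\big(\mu_p\,\|\,\normal(0,I)\big)=I(w;\cG)\le J_j .
\]

Choose $\omega\to\infty$ with $\omega(1+J_j)=o(N)$. Let $H_p$ project onto the eigenvectors of $\E^j[u_pu_p^\top\mid\cF_p]$ whose eigenvalues exceed $\omega$. This matrix has trace at most $CN$, so $H_p$ has rank at most $CN/\omega=o(N)$. Put $u_p^\perp=(I-H_p)u_p$.

Talagrand's inequality states that any law $\mu$ can be coupled to a standard Gaussian with mean squared distance at most $2D(\mu\,\|\,\normal(0,I))$. Apply it to $(I-H_p)w_p$, conditionally on $(\cF_p,H_pw_p)$ and independently for each site. We obtain vectors $\tilde w_p$ that are conditionally standard Gaussian on the range of $I-H_p$. By the chain rule for relative entropy,
\[
\sum_p\E^j\|(I-H_p)w_p-\tilde w_p\|^2\le2J_j .
\]
Given $\cF_p$, the pair $(w_p,\tilde w_p)$ is independent of $\cG$ and of the other pairs. Hence
\[
\E^j\langle(I-H_p)w_p-\tilde w_p,\,u_p\rangle^2\le2\omega J_j=o(N).
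\]
It follows that $T=A+D+o_P(1)$, where
\[
A=T_0+\frac1{\sqrt N}\sum_p\langle H_pw_p,u_p\rangle,\qquad
D=\frac1{\sqrt N}\sum_p\langle\tilde w_p,u_p^\perp\rangle .\]

Let $v=N^{-1}\sum_p\|u_p^\perp\|^2$. The range of $H_p$ lies in the direct sum of its projections onto the $K$ groups. These subspaces have dimension $o(N)$ and are determined by a view of site $p$. So $\mathrm H(q)$, the coupling of $\tau$ with $\bar\tau$, and contiguity give $\|H_pu_p\|^2\le N(M_pq)_k+o_P(N)$. Therefore
\begin{align}\label{eq:var}
v\ge s-\gamma-o_P(1).
\end{align}

\paragraph{Conditional normality}
Let $p$ be the site in case (a), or any site in case (b). Let $\varphi$ be a function of $(\cF_p,w_p)$, and let $\psi$ be a function of $(\cG,(H_{p'}w_{p'})_{p'})$, both of modulus at most one. We claim that, for each real $\zeta$,
\begin{align}\label{eq:clt}
\E^j\big[\varphi\psi\,(e^{\mathrm i\zeta D}-e^{-\zeta^2v/2})\big]\to0 .
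\end{align}
The vectors $\tilde w_{p'}$ with $p'\ne p$ can be integrated out exactly, and the resulting factor absorbed into $\psi$. It remains to bound $\E^j[\varphi\psi E(\tilde w_p,u_p^\perp)]$, where
\[
E(w,u)=e^{\mathrm i\zeta\langle w,u\rangle/\sqrt N}-e^{-\zeta^2\|u\|^2/2N}.
\]
Condition on $(\cF_p,H_pw_p)$. Then $(w_p,\tilde w_p)$ is independent of $(\psi,u_p^\perp)$. Average first over the latter pair, and apply Cauchy--Schwarz to remove $\varphi$. With conditionally independent copies $u,u'$ of $u_p^\perp$, the squared modulus of the expectation is at most
\[
\E^j\big|\E_{\tilde w_p}E(\tilde w_p,u)\overline{E(\tilde w_p,u')}\big|
=\E^j\big|e^{-\zeta^2\|u-u'\|^2/2N}-e^{-\zeta^2(\|u\|^2+\|u'\|^2)/2N}\big|
\le\frac{\zeta^2}{N}\E^j|\langle u,u'\rangle| .
\]
The conditional second-moment matrix of $u$ has norm at most $\omega$ and trace at most $CN$. So $\E^j\langle u,u'\rangle^2\le C\omega N=o(N^2)$, which proves \eqref{eq:clt}.

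\paragraph{The limiting experiment}
Under $\bbP^j$, the tuple $(\chi,a_j,A,D,v)$ is tight. Pass to a subsequential limit, and keep the same letters. By \eqref{eq:clt}, the conditional law of $D$ given $(\chi,a_j,A,v)$ is $\normal(0,v)$. By \eqref{eq:var}, we may therefore write
\[
T=A'+\sqrt{s-\gamma}\,Z,
\]
where $Z$ is standard Gaussian and independent of $(\chi,a_j,A')$.

The limit of $(\chi,T)$ under $\bbP$ has density $\int e^{xT-sx^2/2}P_k(dx)$ relative to its limit under $\bbP^j$. This is a positive function of $T$ alone. So $\chi$ is independent of $T$ under both limits, and has the same mean $\pi$ under both. Since $T\sim\normal(0,s)$ in the cavity limit, division of characteristic functions gives
\[
\E[\chi e^{\mathrm i\zeta A'}]=\pi e^{-\gamma\zeta^2/2}.
\]
Thus $A'\sim\normal(0,\gamma)$ on the event $\chi=1$. Finally, \eqref{eq:cavLR} and uniform integrability give
\begin{align*}
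\lim_{N\to\infty}\E[\chi\mathsf L(x_j,a_j)]
&=\E\Big[\chi\int\mathsf L(x,a_j)\,e^{xT-sx^2/2}P_k(dx)\Big]\\
&\ge\E\Big[\chi\inf_a\int\mathsf L(x,a)\,e^{xA'-\gamma x^2/2}P_k(dx)\Big]=\pi\mathsf R,
\end{align*}
where the inequality follows by integrating out $Z$. This contradicts \eqref{eq:fail} and proves the lemma.

\subsection{Proof of Theorem~\ref{thm:weak}}

For centered priors, $F_k(\gamma)=\beta_k\gamma+o(\gamma)$ as $\gamma\to0$.

Suppose first that $\varrho<1$ and $Q^+(0,M_p)=0$ for all $p$. Choose $d>0$ and $\nu\in(0,1)$ with $(1+\nu)\diag(\beta)Md\le(1-\nu)d$. Take $s>0$ small, and take $r>0$ with $(1+\nu)\diag(\beta)r\le\nu sd$. We show by induction that all iterates in \eqref{eq:turbo} are at most $sd$.

If this holds at step $t-1$, then $q=q^{p,t}$ is small, by upper semicontinuity of $Q^+$. Put $u=\max\{s,\max_kq_k/d_k\}$. For small enough $s$,
\[
q=F(\rho^{p,t}+M_pq)\le(1+\nu)\diag(\beta)(r+uMd)\le\big(\nu s+(1-\nu)u\big)d .
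\]
This forces $u=s$. Hence $\bar q(0+)\le sd$, and we let $s\to0$.

If $Q^+(0,M_p)\ne0$ for some $p$, then $\bar q(r)\ge Q^-(r,M_p)\ge Q^+(0,M_p)$ for all $r>0$. Finally, suppose that $\bar q(0+)=0$. For each $\nu>0$ and all small $r>0$, \eqref{eq:fp} gives $\bar q\ge(1-\nu)\diag(\beta)M\bar q$ with $\bar q>0$. Multiplying by a left Perron vector gives $(1-\nu)\varrho\le1$. Thus $\varrho\le1$.

\end{document}
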